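\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{What a Second Cut Is Worth: Sharp Accuracy Bounds for Threshold Rules in Equilibrium Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When people can comply, cheat, or abstain in response to a classifier, the most accurate rule need not be a threshold. Penn and Patty show that two cuts suffice for exponential-family signals, and in their examples the second cut adds about one percentage point of accuracy. We determine how much it can add. Suppose that there is no quota and that costlier behaviors produce higher signals in the likelihood ratio order. For every continuous cost distribution, the best threshold rule, positive or negative, comes within $(3-\sqrt5)/2\approx0.382$ of the optimal accuracy. The constant is sharp in exponential families: a two-cut rule can be almost perfect while no threshold does appreciably better than $61.8\%$. Under the likelihood ratio order alone, no fixed number of cuts has a better guarantee than one cut. If the designer may not reduce compliance, the sharp constant is $1/3$. With four or more behaviors and no such restriction it is $1/2$, which is the guarantee of a coin toss.
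\end{abstract}

\section{Introduction}

Admissions offices, lenders, and regulators usually compare a score with a cutoff. When behavior is fixed and likelihood ratios are monotone, nothing is lost by doing so \citep{KR56}. The same is true when people choose between compliance and noncompliance after seeing the rule, provided that the designer may reward either side of the cutoff \citep{Penn25}. \citet{PP25,PP26} show that this ends once people can also cheat. The most accurate classifier may then reward a band of scores, or everything outside a band. For exponential families, and more generally for Chebyshev systems of densities, they prove that nothing more complicated is needed.

These results give the shape of an optimal rule, but not the cost of using a threshold instead. The available evidence suggests that the cost is small: in the two examples of \citet{PP25}, the second cut raises accuracy from $61\%$ to $62\%$ and from $87\%$ to $88\%$. One might therefore hope to strengthen their theory in two ways. Perhaps thresholds are always nearly optimal. Failing that, perhaps two cuts, or some other fixed number, are nearly optimal whenever likelihood ratios are monotone.

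We show that both hopes fail, and we find exactly how much can be guaranteed. We study an accuracy-maximizing designer who faces no quota, and we assume that costlier behaviors generate higher signals in the likelihood ratio order. With three behaviors the answer is
\[
\gamma\equiv\frac{3-\sqrt5}{2}\approx0.382 .
\]
Theorem~\ref{thm:upper} shows that no rule beats the best threshold by more than $\gamma$. Theorem~\ref{thm:lower} gives exponential-family environments in which a two-cut rule is almost always right, while the accuracy of every threshold is at most about $1-\gamma$, the reciprocal of the golden ratio. Outside exponential families, the same loss can be imposed on all rules with at most $k$ cuts, for any given $k$.

The winning rules in these examples discourage compliance, which many designers would not accept. Theorem~\ref{thm:preserve} therefore considers only rules that preserve compliance. If the best positive threshold has accuracy $t$, then such rules have accuracy at most $3t-1$, and this is sharp for every $t\in[1/2,2/3]$. Finally, Theorem~\ref{thm:four} shows that a second way to cheat removes any nontrivial guarantee against unrestricted rules.

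\paragraph{Our contribution.} We compute the worst-case accuracy loss of threshold rules for likelihood-ratio-ordered signals and no quota.
\begin{enumerate}
\item \textit{The value of a second cut}: With three behaviors the worst-case loss is exactly $\gamma$, whether or not the signals are required to form an exponential family.
\item \textit{Further cuts}: Without a restriction on signals beyond their order, the worst-case loss of $k$-cut rules is also $\gamma$, for every $k\ge1$.
\item \textit{Preserving compliance}: Among rules that do not reduce compliance, both constants become $1/3$.
\item \textit{More behaviors}: With four or more behaviors, both constants in items 1 and 2 become $1/2$. Since the loss with two behaviors is known to be zero, this settles every number of behaviors.
\end{enumerate}
These are worst-case statements. Our extremal environments are smooth, but their costs are concentrated near a few values, and in those that approach $\gamma$ cheating costs almost as much as compliance.

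\paragraph{Relation to Classification with Endogenous Behavior.} Strategic classification \citep{Hardt16,Milli19} lets features respond to a rule, and performative prediction \citep{Perdomo20,KP23} lets outcomes respond as well. \citet{Jung20} show that a threshold maximizes compliance when there are two behaviors. Our model, and the discovery that inner and outer two-cut rules can be optimal, are due to \citet{PP25}. Their later article \citep{PP26} proves that $N-1$ cuts suffice for $N$ behaviors whose densities form a Chebyshev system, and notes that pairwise monotone likelihood ratios do not imply this condition. We know of no earlier published bound on what thresholds lose in this model. One of our steps, Lemma~\ref{lem:two}(i), adapts an idea of \citet{Penn25}, who compares a rule with the two thresholds that induce the same compliance. That comparison does not suffice here, because a threshold generally cannot reproduce both the amount of compliance and the amount of cheating.

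\paragraph{Relation to Simple and Optimal Contracts.} Measuring simple mechanisms against optimal ones is standard for auctions \citep{HR09} and contracts \citep{DRT19}. The closest result we know in that literature is due to \citet{Saig23}, who show that monotone likelihood ratios do not make threshold contracts optimal when there are more than two actions. Their principal minimizes the budget needed to induce an action. Ours cares whether the reward matches the action, so she can gain by inducing either more compliance or less. Our proof borrows the revenue curve of monopoly pricing \citep{BR89}, and Lemma~\ref{lem:key} resembles the familiar comparison with an equal-revenue distribution.

\paragraph{Structure of the article.} Section~\ref{sec:model} sets out the model. Section~\ref{sec:golden} gives the guarantee and its sharpness. Section~\ref{sec:preserve} treats compliance-preserving rules, and Section~\ref{sec:more} treats additional behaviors and the role of our assumptions. Section~\ref{sec:examples} contains two examples that can be checked by hand, and Section~\ref{sec:conclusion} closes with open questions. All proofs are in Appendix~\ref{app}.

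\section{The Model}\label{sec:model}

We use the cheating model of \citet{PP25}. An individual chooses a behavior $\beta\in\{0,\chi,1\}$: she \textit{abstains}, \textit{cheats}, or \textit{complies}. These cost her $0$, $\kappa c$, and $c$, respectively. The parameter $\kappa\in(0,1)$ is common knowledge, and we write $\lambda=1-\kappa$. The cost $c\in\R$ is private and has a continuous CDF $F$. A negative cost represents an intrinsic wish to comply. Behavior $\beta$ generates a signal $s\in\R$ with positive density $g_\beta$.

The designer first commits to a measurable rule $\delta:\R\to[0,1]$, the probability of a reward at each signal. The individual then maximizes her expected reward less her cost. We normalize the reward to $1$, which only rescales costs.

\begin{assumption}[Ordered signals]\label{ass}
The ratios $g_\chi/g_0$ and $g_1/g_\chi$ are nondecreasing.
\end{assumption}

Our upper bounds need nothing further. Our lower bounds hold in narrower classes. An environment is \textit{regular} if the cost and signal densities are smooth and positive and the ratios in Assumption~\ref{ass} are strictly increasing. It is \textit{exponential} if, in addition, $g_\beta(s)=g_0(s)\exp(a_\beta+b_\beta s)$ for constants $a_\beta,b_\beta$. Exponential environments satisfy the hypotheses of the two-cut theorem of \citet[Theorem~3]{PP25}.

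\subsection{Incentives \& Accuracy}

Denote the reward probabilities of the three behaviors by
\[
x=\int\delta g_0,\qquad y=\int\delta g_\chi,\qquad z=\int\delta g_1,
\]
and define
\[
\ell=\min\Big\{z-x,\ \frac{z-y}{\lambda}\Big\},\qquad h=\max\Big\{z-x,\ \frac{y-x}{\kappa}\Big\}.
\]
The individual complies if $c<\ell$, cheats if $\ell<c<h$, and abstains if $c>h$. Ties have probability zero. We write $x(\delta)$, $\ell(\delta)$, and so on when the rule must be named. A decision is correct if it rewards a complier or denies the reward to anyone else, so the \textit{accuracy} of $\delta$ is
\[
u(\delta)=F(\ell)\,z+\big(F(h)-F(\ell)\big)(1-y)+\big(1-F(h)\big)(1-x).
\]

To treat rules with and without cheating together, let $w=\max\{y,\ \kappa z+\lambda x\}$. Then
\begin{equation}\label{eq:w}
z-w=\lambda\ell,\qquad w-x=\kappa h,
\end{equation}
and $w=y$ whenever $\ell<h$. Hence
\begin{equation}\label{eq:split}
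u(\delta)=I(\delta)+R(h),
\end{equation}
where
\[
I(\delta)=F(\ell)\,z+\big(1-F(\ell)\big)(1-w),\qquad R(c)=\kappa c\,\big(1-F(c)\big).
\]
The term $I$ is what accuracy would be if every noncomplier were rewarded with probability $w$. The term $R(h)$ corrects for those who abstain. It has the form of a monopolist's revenue at price $\kappa h$.

\subsection{Families of Rules}

\begin{definition}
For $\tau\in[-\infty,\infty]$, the \textbf{positive threshold} at $\tau$ rewards exactly the signals $s\ge\tau$, and the \textbf{negative threshold} rewards exactly the signals $s\le\tau$. An \textbf{inner two-cut rule} rewards a bounded interval, and an \textbf{outer two-cut rule} rewards the complement of one. A rule has \textbf{at most $k$ cuts} if $\R$ can be divided into at most $k+1$ intervals on each of which it is constant, with any value in $[0,1]$.
\end{definition}

Let $V^*$, $V_T$, and $V_T^+$ be the suprema of accuracy over all rules, all thresholds, and positive thresholds. Rewarding everyone has accuracy $F(0)$, and rewarding no one has accuracy $1-F(0)$. Thus $V^*\ge V_T\ge V_T^+\ge1/2$, and the loss $V^*-V_T$ is trivially at most $1/2$.

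\section{The Value of a Second Cut}\label{sec:golden}

Our first result improves on the trivial bound in every ordered environment.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $\kappa\in(0,1)$ and every continuous $F$,
\[
V^*-V_T\ \le\ \min\big\{1-V_T,\ V_T\sqrt{1-V_T}\big\}\ \le\ \gamma=\frac{3-\sqrt5}{2}.
\]
\end{theorem}

The constant cannot be lowered by restricting the signals to an exponential family. Nor can it be lowered, under Assumption~\ref{ass} alone, by allowing more cuts.

\begin{theorem}\label{thm:lower}
Let $\eps>0$.
\begin{enumerate}
\item[(i)] There is an exponential environment in which an inner two-cut rule has accuracy at least $1-\eps$ and every threshold has accuracy at most $1-\gamma+\eps$.
\item[(ii)] For every $k\ge1$ there is a regular environment in which some rule has accuracy at least $1-\eps$ and every rule with at most $k$ cuts has accuracy at most $1-\gamma+\eps$.
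\end{enumerate}
\end{theorem}

\noindent\textit{Intuition for Theorems~\ref{thm:upper} and~\ref{thm:lower}.} Suppose that a share $a$ of people like to comply and that the rest always abstain. An abstainer sends a revealing low signal with probability $\xi$ and otherwise looks like a complier. A cheater looks like a complier except for a rare middle signal. Rewarding only the middle signal can tip the first group into cheating. Then no one complies and almost no one is rewarded, so accuracy is almost perfect.

A threshold that deters compliance must reward the low signal, and its error is about $\xi$. A threshold that leaves compliance in place must either reject the compliers, with error $a$, or accept the abstainers who resemble them, with error $(1-a)(1-\xi)$. The smallest of these three errors is largest when $a=\xi=(1-a)^2$, that is, at $\gamma$. Theorem~\ref{thm:upper} says that no other configuration of costs and signals is worse.

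\medskip
\noindent\textit{Why Theorems~\ref{thm:upper} and~\ref{thm:lower} matter.} In the setting of Penn and Patty's two-cut theorem, the second cut can be worth $38$ percentage points. Their restriction on the signal family also matters a great deal. If it is replaced by monotone likelihood ratios, the theorem has no approximate version beyond what one threshold already delivers.

\section{Rules That Preserve Compliance}\label{sec:preserve}

Call a rule \textit{compliance-preserving} if $\ell\ge0$. When $F$ has full support, this says that compliance is at least $F(0)$, its level in the absence of rewards. Under Assumption~\ref{ass}, every positive threshold preserves compliance. Let $V^+$ be the supremum of accuracy over compliance-preserving rules.

\begin{theorem}\label{thm:preserve}
Under Assumption~\ref{ass}, $V^+\le3V_T^+-1$, and hence $V^+-V_T^+\le1/3$. Conversely, let $\kappa\in(0,1)$, $t\in[1/2,2/3]$, and $\eps>0$.
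\begin{enumerate}
\item[(i)] There is an exponential environment with this $\kappa$ in which a compliance-preserving outer two-cut rule has accuracy at least $3t-1-\eps$ and every threshold has accuracy at most $t+\eps$.
\item[(ii)] For every $k\ge1$ there is a regular environment with this $\kappa$ in which a compliance-preserving rule has accuracy at least $3t-1-\eps$ and every rule with at most $k$ cuts has accuracy at most $t+\eps$.
\end{enumerate}
\end{theorem}

\noindent\textit{Why Theorem~\ref{thm:preserve} matters.} The bound can be written as $V_T^+-\frac12\ge\frac13\big(V^+-\frac12\big)$. An ordinary cutoff thus keeps a third of the advantage over guessing that any compliance-preserving rule achieves. The converse shows that large gains from a second cut require neither a fall in compliance nor expensive cheating. A gain of more than $1/3$ over the best threshold, however, always comes from a rule that discourages compliance.

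\section{More Behaviors and the Limits of the Guarantee}\label{sec:more}

Following \citet{PP26}, now allow $N$ behaviors, with behavior $\beta$ costing $\kappa_\beta c$. We take the coefficients to be distinct, with smallest value $0$ and largest value $1$. Only the behavior with coefficient $1$ counts as compliance. Regular and exponential environments are defined as before, with likelihood ratios ordered according to $\kappa_\beta$.

\begin{theorem}\label{thm:four}
For every $N\ge4$, both parts of Theorem~\ref{thm:lower} hold for environments with $N$ behaviors, with $1/2$ in place of $1-\gamma$.
\end{theorem}

The construction gives two forms of cheating different roles. The expensive form attracts people who like to comply, and the cheap form hides everyone else. With three behaviors a single $\kappa$ cannot do both. Table~\ref{tab:summary} collects the results.

\begin{table}[H]
\centering
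\begin{tabular}{lcl}
\toprule
Setting & Worst-case loss & Source\\
\midrule
Two behaviors & $0$ & \citet{Penn25}\\
Three behaviors, compliance preserved & $1/3$ & Theorem~\ref{thm:preserve}\\
Three behaviors & $(3-\sqrt5)/2$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Four or more behaviors & $1/2$ & Theorem~\ref{thm:four}\\
\bottomrule
\end{tabular}
\caption{Supremum of the accuracy lost by thresholds, over regular (or exponential) environments with no quota.}\label{tab:summary}
\end{table}

Theorem~\ref{thm:upper} also fails if cheaters outscore compliers, a case that \citet{PP25} allow, or if there is a tight quota.

\begin{proposition}\label{prop:limits}
Let there be three behaviors and let $\eps>0$.
\begin{enumerate}
\item[(i)] There is an environment with unit-variance normal signals, whose means increase in the order $0,1,\chi$, in which $V^*\ge1-\eps$ and $V_T\le1/2+\eps$.
\item[(ii)] Suppose that at most a share $q\in(0,1)$ of people may be rewarded. There is an exponential environment in which a feasible inner two-cut rule has accuracy at least $1-\eps$ and every feasible threshold has accuracy at most $q+\eps$.
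\end{enumerate}
\end{proposition}

\section{Illustrative Examples}\label{sec:examples}

The examples below use three signal values, so they lie on the boundary of the model. The appendix constructs smooth counterparts. A rule is a vector $(d_L,d_M,d_H)$ of reward probabilities, and for a threshold this vector is monotone.

\begin{table}[H]
\centering
\begin{tabular}{lccc}
\toprule
& Low & Middle & High\\
\midrule
Abstain (Example 1) & $0.38$ & $0.01$ & $0.61$\\
Abstain (Example 2) & $0.99$ & $0.01$ & $0$\\
Cheat & $0$ & $0.01$ & $0.99$\\
Comply & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\caption{Signal probabilities in the two examples.}
\end{table}

\noindent\textbf{Example 1.} \textit{An Inner Rule Raises Accuracy from at Most 63\% to 99\%.}

Let $\kappa=0.973$. A share $0.38$ of people have $c=-0.37$. The rest have $c=2$ and always abstain. Under the inner rule $(0,1,0)$, the first group obtains $0.37$ by complying and $0.37001$ by cheating. No one complies, and accuracy is $99\%$.

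Now take any threshold. The first group is willing to cheat rather than comply only if $d_M-d_H\ge0.999$. In that case $d_L\ge d_M$, so $x-y=0.38(d_L-d_H)>0.37\kappa$, and abstaining is better still. The group therefore complies or abstains. If it complies, accuracy is at most $0.38d_H+0.62(1-0.61d_H)<63\%$. If it abstains, then $x\ge0.37$ and accuracy is at most $63\%$.

\medskip
\noindent\textbf{Example 2.} \textit{An Outer Rule Raises Accuracy from Below 68\% to Above 99\%.}

Let $\kappa=1/2$, and let three equal groups have costs $-3$, $0.0199$, and $1.96$. The first group always complies and the third never does. Under the outer rule $(0.02,0,1)$, the second group complies and the third abstains. Accuracy exceeds $99\%$.

A threshold makes the second group comply only if $d_H-d_M\ge0.995$. Then $d_L\le d_M$ and $y-x>0.98$, so the third group cheats, and accuracy is $(2z+1-y)/3\le67\%$. If the second group does not comply, it is still rewarded with probability at least $z-0.0199$, and accuracy is at most $2.0199/3<68\%$.

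\section{Conclusion}\label{sec:conclusion}

When cheating is possible, insisting on a cutoff can be expensive. With three ordered behaviors and no quota, the worst-case loss of accuracy is $(3-\sqrt5)/2$, and it is $1/3$ if compliance must be preserved. In our examples, signals that are rarely observed govern the behavior of many people, and a threshold cannot treat those signals differently from their neighbors.

The examples use multimodal signal densities and concentrated costs. We have not determined the worst-case loss for normal signals, for log-concave costs, or for unrestricted rules at a fixed $\kappa$. In the last case our theorems place it between $1/3$ and $\gamma$. The sharp constants for objectives other than accuracy also remain to be found.

\appendix
\section{Technical Appendix}\label{app}

\subsection*{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
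\midrule
$x,y,z$ & Reward probabilities for abstaining, cheating, and complying\\
$\kappa,\lambda$ & Relative cost of cheating, and $1-\kappa$\\
$w$ & $\max\{y,\kappa z+\lambda x\}$\\
$\ell,h$ & Cost below which people comply, and above which they abstain\\
$I,R$ & The two parts of accuracy in \eqref{eq:split}\\
$\gamma$ & $(3-\sqrt5)/2$, which satisfies $(1-\gamma)^2=\gamma$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs of the Upper Bounds}

Assumption~\ref{ass} holds throughout this subsection.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Positive thresholds have $x\le y\le w\le z$ and $0\le\ell\le h$. Negative thresholds have $z\le y\le x$. In each family these quantities are continuous in $\tau\in[-\infty,\infty]$, and $\ell=h=0$ at $\tau=\pm\infty$.
\item[(b)] Fix any rule. The positive threshold with the same $z$ has weakly larger $\ell$. The positive threshold with the same $x$ has weakly larger $h$. The negative threshold with the same $z$ has weakly larger $y$ and weakly smaller $\ell$.
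\item[(c)] Along positive thresholds with finite $\tau$, the ratio $\ell/w$ is nondecreasing in $\tau$ and $h/(1-x)$ is nonincreasing in $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the likelihood ratio order implies stochastic dominance and the signals have densities.

For (b), apply the Neyman--Pearson lemma. Among rules with a given $z$, the positive threshold minimizes both $x$ and $y$, and the negative threshold maximizes both. Among rules with a given $x$, the positive threshold maximizes both $y$ and $z$.

For (c), the ratios $z/y$ and $z/x$ are conditional means of nondecreasing likelihood ratios given $s\ge\tau$, so they are nondecreasing in $\tau$. Hence so are $z/w$ and $\lambda\ell/w=z/w-1$. Conditioning on $s<\tau$ shows in the same way that $(1-y)/(1-x)$ and $(1-z)/(1-x)$ are nondecreasing. Hence so is $(1-w)/(1-x)=1-\kappa h/(1-x)$.
\end{proof}

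In the next two lemmas, $t$ is any number in $[V_T^+,1]$. The two constant rules show that
\begin{equation}\label{eq:const}
1-t\le F(0)\le t .
\end{equation}

\begin{lemma}\label{lem:two}
(i) If $\ell(\delta)\ge0$, then $I(\delta)\le t$. (ii) For every rule $\delta$, $R(h(\delta))\le2t-1$.
\end{lemma}

\begin{proof}
(i) Start from the positive threshold with the same $z$ as $\delta$, and move its cutoff in either direction. By Lemma~\ref{lem:basic}(a,b), we obtain two positive thresholds with the same $\ell$ as $\delta$, one with $z\ge z(\delta)$ and one with $z\le z(\delta)$. For fixed $\ell$, equation \eqref{eq:w} makes $I$ an affine function of $z$. So one of the two thresholds has $I\ge I(\delta)$. It also has $R(h)\ge0$, so its accuracy is at least $I(\delta)$.

(ii) Let $c=h(\delta)$. Since $t\ge1/2$, we may assume $c>0$. By Lemma~\ref{lem:basic}(a,b), there is a smallest cutoff $\tau$ whose positive threshold has $h=c$, and $h<c$ at all smaller cutoffs. Let $\tau_b$ be the cutoff at which $z+w=1$. It exists and is unique because $z+w$ falls strictly and continuously from $2$ to $0$.

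Suppose $\tau\le\tau_b$. At $\tau$ we have $z\ge1-w$, $z\ge w$, and $F(\ell)\ge F(0)$. Therefore
\[
I\ge F(0)z+(1-F(0))(1-w)\ge F(0)w+(1-F(0))(1-w)\ge1-t
\]
by \eqref{eq:const}. Thus $t\ge1-t+R(c)$.

Suppose instead $\tau>\tau_b$. At $\tau_b$ we have $x\le w\le1/2\le z$ and $I=z$. Lemma~\ref{lem:basic}(c) gives $h\ge c(1-x)\ge c/2$ there. Since also $h<c$, we have $R(h)\ge R(c)/2$. Thus $t\ge1/2+R(c)/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:preserve}]
Take $t=V_T^+$. By \eqref{eq:split} and Lemma~\ref{lem:two}, every rule with $\ell\ge0$ has accuracy at most $3t-1$. Hence $V^+-t\le\min\{2t-1,1-t\}\le1/3$.
\end{proof}

The next lemma is the main step toward Theorem~\ref{thm:upper}. If a positive threshold gives a strong incentive to comply and many people resist it, then some positive threshold must be accurate.

\begin{lemma}\label{lem:key}
Let $e=1-t$. If a positive threshold $U$ has $\ell(U)=c>0$, then
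\[
\kappa c\cdot\min\{1-F(c),\,e\}\le(1-\sqrt e)^2 .
\]
\end{lemma}

\begin{proof}
Let $p=\min\{1-F(c),e\}$ and $R_0=\kappa cp$, and suppose that $R_0>(1-\sqrt e)^2$. Since $c\le z(U)-x(U)\le1$, we have
\begin{equation}\label{eq:range}
1-\sqrt e<\sqrt{R_0}\le\sqrt p\le\sqrt e .
\end{equation}
Because $R(0)=0<R_0\le R(c)$, there is a smallest $c^*\in(0,c]$ with $R(c^*)=R_0$, and $R\le R_0$ on $[0,c^*]$. Because $h(U)\ge c\ge c^*$, we can raise the cutoff of $U$ until $h=c^*$. From now on $x,w,z,\ell,h$ refer to the resulting threshold, whose cutoff is finite. Using $z\ge w$ in \eqref{eq:split},
\begin{equation}\label{eq:W}
t\ge w+\big(1-F(\ell)\big)(1-2w)+R_0 .
\end{equation}

\textit{Case 1: $w\le1/2$.} Since $\ell\le h$ and $\kappa h=w-x\le w$,
\[
1-F(\ell)\ge1-F(h)=\frac{R_0}{\kappa h}\ge\frac{R_0}{w}.
\]
Then \eqref{eq:W} and \eqref{eq:range} give
\[
t\ge w+\frac{R_0}{w}-R_0\ge2\sqrt{R_0}-R_0=1-\big(1-\sqrt{R_0}\big)^2>1-e,
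\]
a contradiction.

\textit{Case 2: $w>1/2$.} Lemma~\ref{lem:basic}(c) gives $\ell/w\ge c/w(U)\ge c$. Since $0<\ell\le c^*$,
\[
1-F(\ell)=\frac{R(\ell)}{\kappa\ell}\le\frac{R_0}{\kappa cw}=\frac pw .
\]
Then \eqref{eq:W} gives
\[
t\ge w+\frac pw-2p+R_0\ge2\sqrt p\,(1-\sqrt p)+R_0 .
\]
By \eqref{eq:range}, $\sqrt p$ lies between $1-\sqrt e$ and $\sqrt e$, so $\sqrt p(1-\sqrt p)\ge\sqrt e(1-\sqrt e)$. Therefore
\[
t>2\sqrt e\,(1-\sqrt e)+(1-\sqrt e)^2=1-e,
\]
again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t=V_T$ and $e=1-t\le1/2$. The function $(1-e)\sqrt e$ is decreasing on $[1/3,1]$ and equals $\gamma$ at $e=\gamma$. This gives the second inequality of the theorem. The bound $V^*-V_T\le e$ is trivial. It remains to fix a rule $\delta$, with error $\eps=1-u(\delta)$, and show that
\begin{equation}\label{eq:goal}
e-\eps\le(1-e)\sqrt e .
\end{equation}
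If $e\le\gamma$, then $e\le(1-e)\sqrt e$ and we are done. If $\gamma<e\le1/2$, the right side of \eqref{eq:goal} is at least $1/\sqrt8>1/3$. We may therefore assume that
\begin{equation}\label{eq:assume}
e>\gamma\quad\text{and}\quad u(\delta)-t=e-\eps>1/3 .
\end{equation}
Unlabeled quantities $x,y,z,w,\ell,h$ refer to $\delta$, and $P=F(\ell)$.

\medskip\noindent\textit{Step 1: The rule reduces compliance and rewards compliers rarely.}
If $I(\delta)\le t$, then Lemma~\ref{lem:two}(ii) gives $u(\delta)-t\le1-2e<1/3$, contrary to \eqref{eq:assume}. So $I(\delta)>t$. Lemma~\ref{lem:two}(i) now gives $\ell<0$, and hence $z<w$ and $P\le F(0)\le t$. Moreover,
\[
t<I(\delta)\le Pw+(1-P)(1-w).
\]
The right side is a weighted average of $P$ and $1-P$, so $1-P>t$. Thus $P<e\le1/2$. Since the right side exceeds $1/2$, it follows that $w<1/2$.

People with $\ell<c<0$ do not comply, and they are rewarded with probability at least $w$. Indeed, if they cheat then $\ell<h$ and $y=w$, and if they abstain then $h<0$ and $x>w$. Their mass is $F(0)-P\ge e-P$. Counting the errors made on them and on compliers,
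\begin{equation}\label{eq:err}
\eps\ge P(1-z)+(e-P)w\ge P(1-2w)+ew .
\end{equation}

\medskip\noindent\textit{Step 2: Two comparison thresholds.}
We find a number $c>0$, a negative threshold $T$, and a positive threshold $U$ such that
\begin{equation}\label{eq:TU}
\ell(T)=\ell,\qquad x(T)\le w+\kappa c,\qquad \ell(U)=c,\qquad w(U)\ge1-w .
\end{equation}
Start from the negative threshold with the same $z$ as $\delta$, and lower its cutoff. By Lemma~\ref{lem:basic}(a,b), we reach a negative threshold $T_0$ with $\ell(T_0)=\ell$ and $z(T_0)\le z$. The definition of $\ell$ gives $x(T_0)\le z(T_0)+|\ell|$. Since $y(T_0)\le x(T_0)$ and $P<1/2$,
\[
t\ge Pz(T_0)+(1-P)\big(1-z(T_0)-|\ell|\big)\ge Pz+(1-P)(1-z-|\ell|).
\]
If $\ell=h$, then $x=z+|\ell|$ and the last expression equals $u(\delta)$, contrary to \eqref{eq:assume}. Hence $\ell<h$, so $y=w=z+\lambda|\ell|$.

Lowering the cutoff from the same starting point, we can therefore also reach a negative threshold $T_1$ with $y(T_1)-z(T_1)=\lambda|\ell|$ and $z(T_1)\le z$. In particular $y(T_1)\le w$. Let $U$ be the positive threshold with the same cutoff as $T_1$. Its reward probabilities are one minus those of $T_1$. So $w(U)\ge y(U)\ge1-w$, and
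\[
c\equiv\ell(U)=\min\{x(T_1)-z(T_1),\ |\ell|\}\ge\lambda|\ell|>0 .
\]
If $x(T_1)-z(T_1)\le|\ell|$, take $T=T_1$. Otherwise $c=|\ell|$, and we take $T=T_0$. In both cases $\ell(T)=\ell$ and
\[
x(T)\le z+c=w-\lambda|\ell|+c\le w+\kappa c,
\]
because $c\le|\ell|$. This proves \eqref{eq:TU}.

\medskip\noindent\textit{Step 3: Reduction to one variable.}
Define
\[
v=w+\frac{P(1-e)}{1-P}.
\]
We claim that $ev\le\eps$. By \eqref{eq:assume} and \eqref{eq:err}, $ew\le\eps<e-1/3$. Since $e\le1/2$, this gives $w<1/3$ and $\eps<1/6$. Using \eqref{eq:err} again, together with $e>1/3$,
\[
(1-P)(1-2w)\ge1-(2-e)w-\eps>1-\tfrac59-\tfrac16>\tfrac14\ge e(1-e).
\]
Hence $ev\le ew+P(1-2w)\le\eps$, as claimed. It follows that $v<1/3<e$.

\medskip\noindent\textit{Step 4: Applying Lemma~\ref{lem:key}.}
The error of $T$ is at least $e$ and at most $P+(1-P)x(T)$. By \eqref{eq:TU},
\begin{equation}\label{eq:c}
\kappa c\ge\frac{e-P}{1-P}-w=e-v .
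\end{equation}
Next let $\rho=1-F(c)$. We claim that
\begin{equation}\label{eq:rho}
\min\{\rho,e\}\ge\frac{e-v}{1-2v}.
\end{equation}
The right side is at most $e$ because $e\le1/2$, so we may suppose that $\rho<e\le1/2$. Since $z(U)\ge w(U)\ge1-v$,
\[
1-e\ge I(U)\ge(1-\rho)w(U)+\rho\big(1-w(U)\big)\ge1-v-\rho(1-2v),
\]
which gives \eqref{eq:rho}.

Lemma~\ref{lem:key}, \eqref{eq:c}, and \eqref{eq:rho} now yield
\[
(1-\sqrt e)^2\ge\frac{(e-v)^2}{1-2v}\ge\Big(\frac{e-v}{1-v}\Big)^2=\Big(1-\frac{1-e}{1-v}\Big)^2 .
\]
Thus $1-v\le(1-e)/\sqrt e$. By Step 3, $e-\eps\le e(1-v)\le(1-e)\sqrt e$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the Lower Bounds}

We prove parts (i) and (ii) of each theorem together. In \textit{Case E}, a \textit{simple rule} means a threshold. In \textit{Case K}, it means a rule with at most $k$ cuts, for a fixed $k$. The first lemma builds smooth signals that behave like those of Section~\ref{sec:examples}. In Case K, low and middle signals alternate many times, so that a simple rule must treat them almost alike.

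\begin{lemma}\label{lem:signals}
Let $\xi,\eta\in(0,1)$. In either case there are smooth positive densities with $g_\chi/g_0$ and $g_1/g_\chi$ strictly increasing, a number $\zeta\in(0,\eta)$, and numbers $L,M,H\in[0,1]$ attached to each rule, with the following properties.
\begin{enumerate}
\item[(a)] For every rule, each of
\[
x-\xi L-(1-\xi)H,\qquad y-H,\qquad z-H,\qquad \frac{z-y}{\zeta}-(H-M)
\]
is at most $\eta$ in absolute value.
\item[(b)] For every simple rule, $M>H$ implies $L\ge M-\eta$, and $M<H$ implies $L\le M+\eta$.
\item[(c)] Some rule $\delta^{\mathrm{in}}$ has $(L,M,H)$ within $\eta$ of $(0,1,0)$ in each coordinate. For every $\alpha\in(0,1)$, some rule $\delta^{\mathrm{out}}_\alpha$ has $(L,M,H)$ within $\eta$ of $(\alpha,0,1)$.
\end{enumerate}
In Case E, moreover, $g_\beta(s)=g_0(s)\exp(a_\beta+b_\beta s)$, and the rules in (c) are inner and outer two-cut rules, respectively.
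\end{lemma}

\begin{proof}
\textit{Step 1: Finitely many signals.} Take $n=1$ in Case E and an integer $n>2k/\eta$ in Case K. On $\{1,\dots,2n+1\}$, let $\mu_L$ be uniform on $\{1,3,\dots,2n-1\}$, let $\mu_M$ be uniform on $\{2,4,\dots,2n\}$, and let $\mu_H$ be the point mass at $2n+1$. For small $\theta>0$, put
\[
p_0=\xi\mu_L+n\theta\mu_M+(1-\xi-n\theta)\mu_H,\qquad p_\chi(i)=\theta^{2(2n+1-i)}\quad(i\le2n),
\]
with the remaining mass of $p_\chi$ at $2n+1$. On $\{1,\dots,2n\}$, successive values of $p_\chi/p_0$ grow alternately by the factors $\xi/(n\theta^3)$ and $n/(\xi\theta)$. The ratio equals $\theta$ at $2n$ and tends to $1/(1-\xi)$ at $2n+1$. It is therefore strictly increasing when $\theta$ is small. We next choose $p_1$, $\zeta$, and locations $s_1<\dots<s_{2n+1}$.

In Case K, let $s_i=i$, $\zeta=\theta^{4n}$, and
\[
p_1=p_\chi+\zeta\big((1+\theta)\mu_H-\mu_M-\theta\mu_L\big).
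\]
The quantity $1-p_1(i)/p_\chi(i)$ equals $\theta/n$ at $i=1$. It shrinks alternately by the factors $\theta$ and $\theta^3$ up to $i=2n$, and it is negative at $2n+1$. So $p_1$ is a positive probability vector and $p_1/p_\chi$ is strictly increasing.

In Case E, let $s_i=\log(p_\chi(i)/p_0(i))$, and let $p_1(i)$ be proportional to $p_\chi(i)\exp(\nu s_i)$ for a small $\nu>0$. Put
\[
m=\theta^4(s_3-s_1)+\theta^2(s_3-s_2),\qquad\zeta=\nu m .
\]
The mean of $s_i$ under $p_\chi$ is $s_3-m$. So, as $\nu\to0$,
\[
\frac{p_1(i)-p_\chi(i)}{\zeta}\longrightarrow\frac{p_\chi(i)\,(s_i-s_3+m)}{m}.
\]
As $\theta\to0$, we have $s_3-s_1\sim4\log(1/\theta)$ and $s_3-s_2\sim\log(1/\theta)$. The vector on the right therefore tends to $(0,-1,1)$.

In both cases, by choosing $\theta$ small (and then $\nu$ small in Case E), we can make $\zeta<\eta$ and make each of the vectors
\begin{equation}\label{eq:vectors}
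p_0-\xi\mu_L-(1-\xi)\mu_H,\qquad p_\chi-\mu_H,\qquad p_1-\mu_H,\qquad\frac{p_1-p_\chi}{\zeta}-(\mu_H-\mu_M)
\end{equation}
have absolute entries summing to at most $\eta/2$. Fix these choices.

\medskip\noindent\textit{Step 2: Smoothing.} Let $\phi_i$ be the normal density with mean $s_i$ and variance $\sigma^2$. In Case K, set $g_\beta=\sum_ip_\beta(i)\phi_i$. For $(\beta,\beta')=(0,\chi)$ or $(\chi,1)$, and $s<s'$, the composition formula \citep{Karlin68} reads
\begin{multline*}
g_\beta(s)g_{\beta'}(s')-g_\beta(s')g_{\beta'}(s)\\
=\sum_{i<j}\big(p_\beta(i)p_{\beta'}(j)-p_\beta(j)p_{\beta'}(i)\big)\big(\phi_i(s)\phi_j(s')-\phi_i(s')\phi_j(s)\big).
\end{multline*}
Every term is positive, so the likelihood ratios are strictly increasing.

In Case E, let $(b_0,b_\chi,b_1)=(0,1,1+\nu)$ and set $g_\beta(s)=\sum_ip_\beta(i)\phi_i(s-b_\beta\sigma^2)$. Here $p_\beta(i)$ is proportional to $p_0(i)\exp(b_\beta s_i)$. Completing the square shows that $g_\beta(s)$ is proportional to $g_0(s)\exp(b_\beta s)$, as required.

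\medskip\noindent\textit{Step 3: Verification.} For a rule $\delta$, let $d_i=\int\delta\phi_i$, and let $L,M,H$ be the means of $d_i$ under $\mu_L,\mu_M,\mu_H$. In Case K, $\int\delta g_\beta=\sum_ip_\beta(i)d_i$. In Case E the same identity holds up to an error of at most $b_1\sigma$, since this bounds the total variation distance between $\phi_i$ and its shift. So (a) follows from \eqref{eq:vectors} when $\sigma$ is small relative to $\eta\zeta$.

For (b) in Case E, a threshold makes $(d_1,d_2,d_3)=(L,M,H)$ monotone. In Case K, a simple rule is constant on all but at most $k$ of the $n$ disjoint intervals $(2j-\frac32,2j+\frac12)$. Where it is constant, $|d_{2j-1}-d_{2j}|\le\eta/2$ for small $\sigma$, uniformly over rules. Hence $|L-M|\le k/n+\eta/2\le\eta$.

For (c), divide $\R$ into $2n+1$ cells at the midpoints between consecutive $s_i$. Take $\sigma$ so small that each $\phi_i$ has mass at most $\eta$ outside its own cell. Let $\delta^{\mathrm{in}}$ reward the even cells. Let $\delta^{\mathrm{out}}_\alpha$ reward the last cell and, in each other odd cell $i$, the signals below the $\alpha$-quantile of $\phi_i$. When $n=1$ these are an inner and an outer two-cut rule.
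\end{proof}

\paragraph{Conventions.} Below we fix $\xi$ and a small $\omega\in(0,1/10)$, and then let $\eta\to0$. Terms written $o(1)$ vanish in this limit uniformly over rules. Each result follows by choosing first $\omega$ and then $\eta$ small enough.

We describe a population as finitely many groups, each with a smooth cost density on a stated interval. To obtain a positive density, mix this distribution with a standard normal, giving the latter weight $\eta$. This changes the accuracy and the rewarded share of every rule by at most $\eta$, and we absorb the change into $o(1)$.

We also use the following fact. An individual with $c\ge0$ is rewarded with probability at least her equilibrium payoff, and hence with probability at least the payoff that any behavior would give her.

\medskip
The next lemma is common to Theorem~\ref{thm:lower}, Theorem~\ref{thm:four}, and Proposition~\ref{prop:limits}(ii). Take the signals of Lemma~\ref{lem:signals} and set
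\[
\psi=(1-2\omega)\xi,\qquad\lambda=\zeta/\psi,\qquad\kappa=1-\lambda=1-o(1).
\]
Call an individual \textit{motivated} if $(1-\omega)\psi\le-c\le(1-\omega/2)\psi$, and \textit{reluctant} if $3\le c\le4$. We allow, but do not require, further noncompliant \textit{cheap behaviors}. These have cost coefficients in $(0,\eta)$ and signal distributions within total variation distance $\eta$ of $g_\chi$.

\begin{lemma}\label{lem:trap}
Suppose that everyone is motivated or reluctant. For small $\eta$:
\begin{enumerate}
\item[(a)] The rule $\delta^{\mathrm{in}}$ has accuracy $1-o(1)$ and rewards a share $o(1)$ of people.
\item[(b)] Under a simple rule, either all motivated individuals comply or accuracy is at most $1-\xi+3\omega+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reluctant individuals never comply, since their cost exceeds the reward. Motivated individuals never choose a cheap behavior, which pays $z+o(1)$ while compliance pays $z+|c|$.

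(a) Under $\delta^{\mathrm{in}}$, every motivated individual has
\[
y-z=\zeta(1+o(1))>(1-\omega/2)\zeta\ge\lambda|c|,
\]
so she prefers $\chi$ to compliance. Thus no one complies. Every behavior is rewarded with probability $o(1)$.

(b) We first show that no motivated individual chooses $\chi$ under a simple rule. If she weakly prefers $\chi$ to compliance, then $y-z\ge\lambda|c|\ge(1-\omega)\zeta$. Lemma~\ref{lem:signals}(a) gives $M-H\ge1-\omega-\eta>0$, and Lemma~\ref{lem:signals}(b) then gives $L-H\ge1-\omega-2\eta$. Therefore
\[
x-y\ge(1-\omega)\xi-o(1)>\psi>\kappa|c|,
\]
and she strictly prefers abstaining to $\chi$.

Now suppose that some motivated individual does not comply. She must abstain, so
\[
x-z\ge(1-\omega)\psi\ge(1-3\omega)\xi .
\]
Since $x-z=\xi(L-H)+o(1)$ and $L\le1$, it follows that $z\le3\omega+o(1)$. All behaviors other than abstaining are rewarded with probability $z+o(1)<x$, so reluctant individuals abstain. Everyone therefore complies or abstains, and accuracy is at most $\max\{z,1-x\}\le1-\xi+3\omega+o(1)$.
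\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:trap} with $\xi=\gamma$ and no cheap behaviors. Let a share $\gamma$ of people be motivated and the rest reluctant. The lemma covers $\delta^{\mathrm{in}}$ and every simple rule under which some motivated individual fails to comply.

Suppose that all motivated individuals comply. Reluctant individuals abstain, since $\kappa c>1$. By Lemma~\ref{lem:signals}(a), accuracy is at most
\[
\gamma H+(1-\gamma)\big(1-(1-\gamma)H\big)+o(1)=1-\gamma+o(1),
\]
because $(1-\gamma)^2=\gamma$.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii) of Theorem~\ref{thm:preserve}]
Here $\kappa$ is given, and $\lambda=1-\kappa$. Use the signals of Lemma~\ref{lem:signals} with $\xi=1-\omega$, and the following population.
\begin{center}
\begin{tabular}{ccl}
\toprule
Group & Share & Costs\\
\midrule
1 & $1-t$ & $-3\le\lambda c\le-2$\\
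2 & $2t-1$ & $(1-2\omega)\zeta\le\lambda c\le(1-\omega)\zeta$\\
3 & $2-3t$ & $2\zeta\le\lambda c\le3\zeta$\\
4 & $2t-1$ & $(1-4\omega)\xi\le\kappa c\le(1-3\omega)\xi$\\
\bottomrule
\end{tabular}
\end{center}
Group 1 always complies. For small $\eta$, groups 3 and 4 never comply, because $z-y\le(1+\eta)\zeta<\lambda c$.

Under $\delta^{\mathrm{out}}_{5\omega}$ we have $z-y=\zeta(1+o(1))$, and both $z-x$ and $y-x$ equal $(1-5\omega)\xi+o(1)$. Hence
\[
\lambda\ell=\zeta(1+o(1))>0,\qquad\kappa h=(1-5\omega)\xi+o(1).
\]
So the rule preserves compliance, group 2 complies, and group 4 abstains. Since $z=1-o(1)$ and $x\le6\omega+o(1)$, its accuracy is at least
\[
t+(2t-1)(1-6\omega)-o(1)\ge3t-1-2\omega-o(1).
\]

Now take a simple rule. Suppose first that no one in group 2 complies. Groups 2 and 3 have total share $1-t$, and their members are wrongly rewarded with probability at least $y-\kappa c\ge H-o(1)$. Accuracy is at most
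\[
(1-t)H+(1-t)(1-H)+(2t-1)+o(1)=t+o(1).
\]

Suppose instead that someone in group 2 complies. Then $z-y\ge(1-2\omega)\zeta$, so $H-M\ge1-2\omega-\eta>0$. Lemma~\ref{lem:signals}(b) gives $H-L\ge1-2\omega-2\eta$, and so $y-x\ge(1-2\omega)\xi-o(1)$. This exceeds $\kappa c$ throughout groups 3 and 4, so both groups cheat. Their total share is $1-t$, and they are wrongly rewarded with probability $H+o(1)$. The same bound $t+o(1)$ follows, with group 2 now contributing at most $2t-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Apply Lemma~\ref{lem:trap} with $\xi=1-\omega$, with half of the population motivated and half reluctant. Add $N-3$ cheap behaviors with densities proportional to $g_0^{1-b}g_\chi^{\,b}$, for distinct $b\in(0,1)$ and with cost coefficients increasing in $b$. These densities converge to $g_\chi$ in total variation as $b\to1$, by dominated convergence, so we can take them within distance $\eta$ of it. They lie strictly between $g_0$ and $g_\chi$ in the likelihood ratio order and are ordered by $b$. In Case E they belong to the same exponential family. The environment is therefore regular, and exponential in Case E.

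The rule $\delta^{\mathrm{in}}$ has accuracy $1-o(1)$. A simple rule under which some motivated individual fails to comply has accuracy at most $4\omega+o(1)$. If all motivated individuals comply, they are classified correctly with probability $z$. Reluctant individuals can secure a payoff of $z-o(1)$ with a cheap behavior, so they are classified correctly with probability at most $1-z+o(1)$. Accuracy is then at most $1/2+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $g_0,g_1,g_\chi$ have means $-m,0,m$, and let $\kappa<1/2$. Half of the population has $c\in[-4,-3]$ and always complies. The other half has $c\in[2,3]$ and never complies. Every threshold has $\max\{x,y\}\ge z$, so the second half is rewarded with probability at least $z-3\kappa$. Thus $V_T\le1/2+3\kappa/2$. The rule that rewards $[-m/2,m/2]$ has $z\to1$ and $x,y\to0$ as $m\to\infty$, so its accuracy tends to $1$. Take $\kappa$ small and $m$ large.

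(ii) Apply Lemma~\ref{lem:trap} in Case E with $\xi=1-\omega$, no cheap behaviors, and everyone motivated. For small $\eta$, the rule $\delta^{\mathrm{in}}$ is feasible and has accuracy $1-o(1)$. Under a threshold, either accuracy is at most $4\omega+o(1)$ or all motivated individuals comply. In the latter case accuracy equals the rewarded share up to $o(1)$, so it is at most $q+o(1)$ if the threshold is feasible.
\end{proof}

\end{document}
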